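# Sharper Source Identification Conditions for Multiset Canonical Correlation Analysis and an Objective Function that Attains the Second-Order Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study when Multiset Canonical Correlation Analysis (mCCA) achieves Joint Blind Source Separation (JBSS). We assume exact covariance matrices, invertible mixing, and source component vectors (SCVs) with irreducible covariance matrices, which for `genvar` are also invertible. Lehmann et al. proposed sufficient conditions for `sumcor`, conjectured conditions for `minvar`, and left those of `genvar` and `ssqcor` open. We prove necessary and sufficient conditions for all-at-once `sumcor`, `maxvar`, and `minvar`, for deflationary `sumcor` with nonnegative source correlations, and for `genvar` and `ssqcor` with three datasets. With four or more datasets, `genvar` and `ssqcor` mix the sources on an open set of models that all-at-once `sumcor` and `maxvar` identify. We then remove the eigenvalue conditions altogether by maximizing the largest eigenvalue of the matrix of squared correlations. Whenever second-order statistics determine the sources, every local maximum of this objective function is a true SCV.**

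***Index Terms*—multiset canonical correlation analysis, joint blind source separation, source identification conditions, deflation, local maxima.**

## I. Introduction

Recordings of one phenomenon from several subjects or instruments usually contain latent sources that are correlated across the recordings. Joint Blind Source Separation (JBSS) aims to recover these sources and to align them across the datasets. A standard tool is Multiset Canonical Correlation Analysis (mCCA), whose five objective functions `sumcor`, `maxvar`, `minvar`, `genvar`, and `ssqcor` were collected by Kettenring [2]. The outputs of a method can be read as sources only if its *source identification conditions* hold.

Li et al. [4] gave sufficient conditions for `maxvar` and for a modified `sumcor`. Richard et al. [5] gave necessary and sufficient conditions for the all-at-once `sumcor` of [3] in a model where each source is one shared factor plus noise. Related results concern the correlation structure [6] or a common subspace [7], [8] rather than individual sources. The closest work is that of Lehmann et al. [1]. For the general JBSS model, their Theorem 3 gives two eigenvalue conditions as sufficient for all-at-once `sumcor`. They conjecture a condition for `minvar` and leave `genvar` and `ssqcor` open, expecting from simulations that `genvar` has the least restrictive conditions.

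The limit for all second-order methods is also known [9], [11]. Gaussian Independent Vector Analysis (IVA) attains it by optimizing over all sources jointly [10], and algebraic approaches to JBSS are given in [12], [13]. These results do not say what an mCCA objective function, which scores one set of canonical variables at a time, can identify. Under the assumptions of Section III, our contributions are as follows.

- We turn [1, Thm. 3] into a necessary and sufficient statement, which requires a condition missing there. We do the same for `maxvar` and `minvar`, settling [1, Conj. 1], and for deflationary `sumcor` with nonnegative source correlations.
- We find the exact conditions of `genvar` and `ssqcor` for three datasets. For four or more, we show that both fail on an open set of models where all-at-once `sumcor` and `maxvar` succeed.
- For any number of datasets, we give one necessary and two sufficient conditions for `genvar` and `ssqcor`. These do not coincide in general.
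- We introduce an objective function, `maxssq`, that achieves JBSS without either eigenvalue condition of [1, Thm. 3]. It attains the second-order limit, even if only local maxima are found.

Section II fixes the notation and Section III the model. Section IV treats the five classical methods, Section V treats `maxssq`, and Section VI discusses the results. The proofs are in the Appendix.

## II. Notation

We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $A\succeq B$ if $A-B$ is positive semidefinite. A *sign matrix* $\Sigma$ is diagonal with entries $\pm1$, and $C$ and $\Sigma C\Sigma$ are called *sign-equivalent*. A vector is *nowhere zero* if none of its entries vanishes. A *principal* eigenvector belongs to the largest eigenvalue $\lambda_{\max}$.

The *graph* of a symmetric matrix has an edge $\{k,l\}$ for each nonzero off-diagonal entry. The matrix is a *star with center* $k$ if its edges are exactly the pairs containing $k$. We use the Perron–Frobenius theorem [16] in the following form. If a symmetric nonnegative matrix has a connected graph, then $\lambda_{\max}$ is simple, has a positive eigenvector, and exceeds the largest eigenvalue of every proper principal submatrix.

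## III. Background

### A. Multiset Canonical Correlation Analysis

Let $x^{[1]},\dots,x^{[K]}\in\mathbb R^N$ be zero-mean random vectors, with $K,N\ge2$. A Canonical Component Vector (CCV) $u\in\mathbb R^K$ has entries $u^{[k]}=(t^{[k]})^{\mathsf T}x^{[k]}$ and covariance matrix $C_u$. The methods `sumcor`, `ssqcor`, and `maxvar` maximize $\mathbf 1^{\mathsf T}C_u\mathbf 1$, $\|C_u\|_F^2$, and $\lambda_{\max}(C_u)$, respectively. The methods `minvar` and `genvar` minimize $\lambda_{\min}(C_u)$ and $\det C_u$.

An *output* of a deflationary method [2] is a sequence $u_1,\dots,u_N$ of CCVs. At stage $n$, the CCV $u_n$ is a global optimizer under the constraints that each $u_n^{[k]}$ has unit variance and is uncorrelated with $u_1^{[k]},\dots,u_{n-1}^{[k]}$. For a continuous objective function, any initial part of such a sequence can be completed, by compactness.

All methods below are deflationary except *all-at-once* `sumcor` [1], [3]. Let $C_x$ be the covariance matrix of the concatenated datasets and $D_x$ its block-diagonal part. An output of this method is given by $N$ $D_x$-orthonormal solutions of $C_xt=\phi D_xt$ for the $N$ largest eigenvalues, each partitioned into $t^{[1]},\dots,t^{[K]}$.

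### B. Joint Blind Source Separation

The model is $x^{[k]}=A^{[k]}s^{[k]}$ with invertible $A^{[k]}\in\mathbb R^{N\times N}$. The $n$th Source Component Vector (SCV) is $s_n=[s_n^{[1]},\dots,s_n^{[K]}]^{\mathsf T}$. Its covariance matrix $C_n$ has entries $c_n^{[k,l]}$ and eigenvalues $\lambda_n^{[1]}\ge\dots\ge\lambda_n^{[K]}$. We use the assumptions of [1]:

- (A1), (A2) The sources have zero mean and unit variance.
- (A3) Different SCVs are uncorrelated.
- (A4) Each $C_n$ is irreducible, i.e., its graph is connected.

In all statements about `genvar`, we also assume that each $C_n$ is invertible.

### C. Source identification conditions

An output *achieves JBSS* if $u_n=\Gamma_ns_{\pi(n)}$ for a permutation $\pi$ and invertible diagonal matrices $\Gamma_n$. A method *identifies the sources* if all its outputs achieve JBSS.

Any second-order method needs the following condition, which under (A4) is the identifiability condition of [9], [10]:

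$$\text{no two of } C_1,\dots,C_N \text{ are sign-equivalent.}\tag{D}$$

Indeed, if $C_n=\Sigma C_m\Sigma$, then replacing $s_n,s_m$ by $(s_n\pm\Sigma s_m)/\sqrt2$ gives another valid model for the same data.

As in [1], [4], [6], we work in source coordinates. Let $v^{[k]}=(A^{[k]})^{\mathsf T}t^{[k]}\in\mathbb R^N$, with entries $v_n^{[k]}$. Put $v_n=[v_n^{[1]},\dots,v_n^{[K]}]^{\mathsf T}$ and $D_n=\operatorname{diag}(v_n)$. A CCV with unit-variance entries then satisfies

$$u=\sum_nD_ns_n,\qquad C_u=\sum_nD_nC_nD_n,\qquad\sum_nD_n^2=I.\tag{1}$$

We call $s_n$ *active* if $D_n\ne0$. We call $u$ *pure* if only one SCV is active, so that $u=\Sigma s_n$.

If the CCVs of all earlier stages are pure, the deflation constraint says exactly that their SCVs are inactive. The current stage is then an optimization over (1), with $n$ restricted to the set $\mathcal R$ of remaining SCVs. Hence, a deflationary method identifies the sources if and only if all optimizers are pure at every stage that it can reach.

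## IV. Source identification conditions of the classical methods

### A. Source identification conditions of mCCA-`sumcor`

**Theorem 1** (All-at-once `sumcor`). *Assume (A1)–(A4). All-at-once* `sumcor` *identifies the sources if and only if*

1. *$\lambda_1^{[1]},\dots,\lambda_N^{[1]}$ are distinct,*
2. *$\min_n\lambda_n^{[1]}>\max_n\lambda_n^{[2]}$, and*
3. *the principal eigenvector of each $C_n$ is nowhere zero.*

The proof is in Appendix B. Conditions 1 and 2 and the sufficiency argument are from [1, Thm. 3]. Condition 3 is automatic for nonnegative correlations, by Perron–Frobenius, but it cannot be omitted in general. Consider

$$C_1=\begin{bmatrix}1&0.7&0.2\\0.7&1&-0.2\\0.2&-0.2&1\end{bmatrix},\qquad C_2=\begin{bmatrix}1&0.2&0.2\\0.2&1&0.2\\0.2&0.2&1\end{bmatrix}.\tag{2}$$

The eigenvalues are $1.7,1.1,0.2$ and $1.4,0.8,0.8$, so conditions 1 and 2 hold. However, the principal eigenvector of $C_1$ is $[1,1,0]^{\mathsf T}$. Thus $u_1^{[3]}=0$, and the source $s_1^{[3]}$ is lost.

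The deflationary version has conditions of a different kind.

**Theorem 2** (Deflationary `sumcor`). *Assume (A1)–(A4) and that all $C_n$ have nonnegative entries. Let $\sigma_n=\mathbf 1^{\mathsf T}C_n\mathbf 1$. Deflationary* `sumcor` *identifies the sources if and only if the SCVs can be numbered such that $\sigma_1>\dots>\sigma_N$ and*

$$\operatorname{diag}(C_n\mathbf 1)\succeq C_m\quad\text{for all }n<m.$$

The proof is in Appendix C.

### B. Source identification conditions of mCCA-`maxvar` and mCCA-`minvar`

**Theorem 3.** *Assume (A1)–(A4).*

1. `maxvar` *identifies the sources if and only if the $\lambda_n^{[1]}$ are distinct and, for every $n$ except the one with the smallest $\lambda_n^{[1]}$, all eigenvectors of $C_n$ for $\lambda_n^{[1]}$ are nowhere zero.*
2. `minvar` *identifies the sources if and only if the $\lambda_n^{[K]}$ are distinct and, for every $n$ except the one with the largest $\lambda_n^{[K]}$, all eigenvectors of $C_n$ for $\lambda_n^{[K]}$ are nowhere zero.*

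The proof is in Appendix D. The distinctness condition for `maxvar` is due to [4], and the one for `minvar` is [1, Conj. 1]. The conjecture is therefore true once the eigenvector condition is added, and false without it. A counterexample is given by $2I-C_1$ and $2I-C_2$ with the matrices in (2), for which `minvar` leaves $u_1^{[3]}$ undetermined.

### C. Source identification conditions of mCCA-`genvar` and mCCA-`ssqcor`

For three datasets, the two methods have the same conditions, and these are nearly the weakest possible.

**Theorem 4** (Three datasets). *Assume (A1)–(A4) and $K=3$, with invertible $C_n$ for* `genvar`. *Each of* `genvar` *and* `ssqcor` *identifies the sources if and only if (D) holds and no two $C_n$ are stars with the same center and the same Frobenius norm. In particular, if no $C_n$ has a zero entry, then (D) is necessary and sufficient.*

The proof is in Appendix E. Equal eigenvalues are allowed here, as anticipated in [1]. With a fourth dataset, the situation changes.

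**Theorem 5** (Four or more datasets). *For all $K\ge4$ and $N\ge2$, there is a nonempty open set of tuples $(C_1,\dots,C_N)$ of invertible correlation matrices with positive entries on which*

1. *all-at-once* `sumcor` *and* `maxvar` *identify the sources, and*
2. *in every output of* `genvar` *and of* `ssqcor`*, some entry of the first CCV is a mixture of at least two sources.*

*This set contains one-factor models, in which $c_n^{[k,l]}=b_n^{[k]}b_n^{[l]}$ for $k\ne l$.*

The proof is in Appendix F. For $K\ge4$, the conditions of `genvar` are therefore not weaker than those of all-at-once `sumcor` or `maxvar`, even generically. The failure occurs at the global optimum with exact covariance matrices.

For general $K$, both methods maximize $\operatorname{tr}f(C_u)$. We set

- $f(x)=x^2$ and $\kappa=1$ for `ssqcor`,
- $f(x)=-\log x$ and $\kappa=\frac12(\max_n\lambda_n^{[1]})^{-2}$ for `genvar`.

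Let $g_n\in\mathbb R^K$ be the diagonal of the matrix function $f(C_n)$, and let $\delta_n$ be the difference between its largest and smallest entries. Put $E_n=C_n-I$, $Q_n=E_n\circ E_n$, and $r_n=Q_n\mathbf 1$. Let $\alpha_n$ be the second-smallest eigenvalue of the Laplacian $L_n=\operatorname{diag}(r_n)-Q_n$, and define

$$\mu_n=\max_{m\ne n}\lambda_{\max}(E_n\circ E_m),\qquad\gamma_n=\min\Big\{\alpha_n,\ \min_kr_n^{[k]}-\mu_n\Big\}.$$

**Theorem 6** (Any number of datasets). *Assume (A1)–(A4), with invertible $C_n$ for* `genvar`. *For each of* `genvar` *and* `ssqcor`*, the following statements hold.*

1. *If an output achieves JBSS in the order $s_1,\dots,s_N$, then for all $n<m$ we have $C_n^{-1}\circ C_m\succeq I$ in the case of* `genvar`*, and $I\circ C_n^2\succeq C_n\circ C_m$ in the case of* `ssqcor`.
2. *If the SCVs can be numbered such that $g_1\ge\dots\ge g_N$ entrywise, then the method identifies the sources if and only if (D) holds.*
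3. *If $\delta_n<\kappa\gamma_n$ for all $n$, then the method identifies the sources.*

The proof is in Appendix G. The matrix $C_n^{-1}\circ C_m$ also appears in the Fisher information of Gaussian IVA [11]. Part 2 covers experiments C and D of [1], where each $g_n$ is constant.

Part 3 is an open condition that allows equal eigenvalues. For example, let $C_n=I+\epsilon S_n$ satisfy (D), where the $S_n$ have zero diagonal and off-diagonal entries $\pm1$. The $S_n$ may be permutations of one another. Then $\lambda_{\max}(S_n\circ S_m)<K-1$ for $m\ne n$, so $\gamma_n$ is a positive multiple of $\epsilon^2$. Since $\delta_n=O(\epsilon^3)$, part 3 applies for small $\epsilon>0$.

## V. An objective function that attains the second-order limit

The gap between the preceding conditions and (D) cannot be closed by another function of the eigenvalues of $C_u$.

**Proposition 1.** *For all $K\ge3$ and $N\ge2$, there is a model with invertible $C_n$ that satisfies (A1)–(A4) and (D) and has the following property. Neither version of* `sumcor` *identifies its sources, and neither does any deflationary method whose objective is a continuous function of the eigenvalues of $C_u$.*

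The proof is in Appendix H. We therefore square the correlations before taking an eigenvalue. The deflationary method `maxssq` maximizes

$$\mathcal J_{\texttt{maxssq}}(C_u)=\lambda_{\max}(C_u\circ C_u)=\max_{\|z\|=1}\sum_{k,l}z_kz_l\big(c_u^{[k,l]}\big)^2.$$

It relates to `ssqcor` as `maxvar` relates to `sumcor`: equal dataset weights are replaced by optimized ones. The STATIS method [14] uses such weights to summarize fixed data tables. We are not aware of an earlier analysis of this function as a JBSS objective.

**Theorem 7** (Source identification conditions of `maxssq`). *Assume (A1)–(A4), with any $K,N\ge2$. Then* `maxssq` *identifies the sources if and only if (D) holds. Moreover, under (D), every local maximizer at every stage is a true SCV up to the signs of its entries. Thus, JBSS is achieved even if each stage returns an arbitrary local maximizer.*

The proof is in Appendix I. Condition 1 of Theorem 1 alone implies (D). Theorem 7 therefore yields the conclusion of [1, Thm. 3] under a strictly weaker hypothesis, which no second-order method can weaken further.

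An ascent step for `maxssq` costs one eigenvalue decomposition of size at most $NK$. Let $C_y^{[k,l]}$ be the cross-covariance matrices of the whitened datasets, restricted to the subspaces left by deflation. Form the matrix with zero diagonal blocks and off-diagonal blocks $c_u^{[k,l]}C_y^{[k,l]}$. The normalized blocks of a principal eigenvector are the new transformation vectors, and the old vector is kept where a block vanishes. This step never decreases the objective function (Appendix I). It is a minorization step of the kind used for convex functions of correlation matrices in [15]. We do not claim that the iteration always converges to a local maximizer.

## VI. Summary and Discussion

Table I lists the necessary and sufficient conditions that we have proved.

**Table I. Exact conditions under (A1)–(A4)**

| Method | Restriction | Condition |
|---|---|---|
| all-at-once `sumcor` | none | Theorem 1 |
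| deflationary `sumcor` | nonnegative correlations | Theorem 2 |
| `maxvar`, `minvar` | none | Theorem 3 |
| `genvar` (invertible $C_n$), `ssqcor` | $K=3$ | (D), and no two stars with equal center and norm |
| `genvar` (invertible $C_n$), `ssqcor` | entrywise ordered $g_n$ | (D) |
| `maxssq` | none | (D) |

These results qualify the recommendation of `genvar` in [1]. They support it for three datasets, and when all datasets rank the SCVs in the same way in the sense of Theorem 6. When different SCVs are strong in different groups of datasets, `genvar` can misalign or mix them, whereas `maxssq` cannot if (D) holds.

We have not obtained a single necessary and sufficient condition for `genvar` and `ssqcor` with $K\ge4$, or for deflationary `sumcor` with arbitrary signs. Our results also do not compare the statistical efficiency of the methods for finite samples.

## Appendix

### A. Three lemmas

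The first two lemmas concern a stage with remaining set $\mathcal R$.

**Lemma 1.** *Let $W$ be Hermitian with $W\circ C_n\succeq0$ for all $n\in\mathcal R$. Then $W\circ C_u\succeq0$, and $(W\circ C_u)z=0$ implies $(W\circ C_n)D_nz=0$ for all $n\in\mathcal R$.*

*Suppose further that this null vector $z$ is nonzero and that all nonzero null vectors of the $W\circ C_n$ are nowhere zero. Then $z$ is nowhere zero, and every active SCV has invertible $D_n$ and singular $W\circ C_n$.*

*Proof.* By (1), $W\circ C_u=\sum_nD_n(W\circ C_n)D_n$ is a sum of positive semidefinite matrices, which gives the first part. Since $\sum_n\|D_nz\|^2=\|z\|^2$, some $D_nz$ is nonzero. This vector is nowhere zero, and hence so is $z$. Therefore, $D_nz$ is a nonzero null vector for every active SCV, and it is nowhere zero. ∎

**Lemma 2.** *Let $\mathcal J$ be differentiable at $C_n$ with symmetric gradient $G$. If $u=s_n$ maximizes $\mathcal J(C_u)$, then $I\circ(GC_n)\succeq G\circ C_m$ for all $m\in\mathcal R\setminus\{n\}$.*

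*Proof.* For $\xi\in\mathbb R^K$ and $X=\operatorname{diag}(\xi)$, take $D_m=\epsilon X$ and $D_n=(I-\epsilon^2X^2)^{1/2}$. Then

$$C_u=C_n+\epsilon^2\big(XC_mX-\tfrac12X^2C_n-\tfrac12C_nX^2\big)+O(\epsilon^4).$$

Thus $0\ge\mathcal J(C_u)-\mathcal J(C_n)=\epsilon^2\xi^{\mathsf T}\big(G\circ C_m-I\circ(GC_n)\big)\xi+o(\epsilon^2)$. ∎

**Lemma 3.** *Let $\mathcal J$ be continuous and equal on sign-equivalent matrices. If (D) fails, the deflationary method for $\mathcal J$ does not identify the sources. If $\mathcal J$ depends only on eigenvalues, the same is true when two $C_n$ are stars with the same center and Frobenius norm.*

*Proof.* It suffices to find a CCV in which exactly two SCVs $s_n,s_m$ are active and $\mathcal J(C_u)=\mathcal J(C_n)=\mathcal J(C_m)$. Given an output that achieves JBSS, this CCV is also optimal at the stage where the first of the two SCVs is extracted, and it is not pure.

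If $C_n=\Sigma C_m\Sigma$, take $u=(s_n+\Sigma s_m)/\sqrt2$.

For stars with center $1$, write $a_l=c_n^{[1,l]}$ and $b_l=c_m^{[1,l]}$ for $l\ge2$, so that $\|a\|=\|b\|$. Take

$$(v_n^{[1]},v_m^{[1]})=\frac{(1,1)}{\sqrt2},\qquad(v_n^{[l]},v_m^{[l]})=\frac{(a_l,b_l)}{\sqrt{a_l^2+b_l^2}}.$$

Then $C_u$ is a star with entries $\sqrt{(a_l^2+b_l^2)/2}$. All three matrices have the eigenvalues $1\pm\|a\|$ and $K-2$ eigenvalues equal to one. ∎

### B. Proof of Theorem 1

In source coordinates, $C_xt=\phi D_xt$ becomes the ordinary eigenvalue problem of $\operatorname{blkdiag}(C_1,\dots,C_N)$, with eigenvector blocks $v_1,\dots,v_N$. An output achieves JBSS exactly when each of its eigenvectors has one nonzero block, this block is nowhere zero, and the $N$ eigenvectors use different blocks.

Under conditions 1 and 2, the $N$ largest eigenvalues are the $\lambda_n^{[1]}$, and they are simple. Condition 3 then gives JBSS.

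Conversely, suppose that every output achieves JBSS. Let $\phi_N$ be the $N$th largest eigenvalue. Every unit eigenvector with an eigenvalue $\phi\ge\phi_N$ belongs to some output. If such a $\phi$ were an eigenvalue of two blocks, it would have an eigenvector with two nonzero blocks. If it were a multiple eigenvalue of one block, it would have an eigenvector in that block with a zero entry.

Hence all eigenvalues $\phi\ge\phi_N$ are simple, and there are exactly $N$ of them. Each block contains one, which must be its largest. This gives conditions 1–3. ∎

### C. Proof of Theorem 2

Write $\Lambda_n=\operatorname{diag}(C_n\mathbf 1)$.

*Sufficiency.* For $\mathcal R=\{n,\dots,N\}$, (1) gives

$$\mathbf 1^{\mathsf T}C_u\mathbf 1=\sigma_n-\sum_{m\ge n}v_m^{\mathsf T}(\Lambda_n-C_m)v_m.$$

The matrix $\Lambda_n-C_n$ is the Laplacian of a connected graph. It is therefore positive semidefinite, with null space spanned by $\mathbf 1$. The other matrices in the sum are positive semidefinite by assumption. So, for each $n$, the maximum is $\sigma_n$, and every maximizer has $v_n=a\mathbf 1$ for some scalar $a$.

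If $a^2<1$, then the vectors $v_m/\sqrt{1-a^2}$, $m>n$, are feasible for $\{n+1,\dots,N\}$. The value is then at most $a^2\sigma_n+(1-a^2)\sigma_{n+1}<\sigma_n$, a contradiction. Hence $u=\pm s_n$.

*Necessity.* Number the SCVs in the order of one output. Since $\mathbf 1^{\mathsf T}\Sigma C_n\Sigma\mathbf 1\le\sigma_n$, the CCV $s_n$ is optimal at stage $n$. For $m>n$, the CCV $(s_n+s_m)/\sqrt2$ has value $(\sigma_n+\sigma_m)/2$. It is not pure and so cannot be optimal, which gives $\sigma_m<\sigma_n$. Lemma 2 with $G=\mathbf 1\mathbf 1^{\mathsf T}$ gives $\Lambda_n\succeq C_m$. ∎

### D. Proof of Theorem 3

For `maxvar`, let $\lambda=\max_{n\in\mathcal R}\lambda_n^{[1]}$ and $W=\lambda I-\mathbf 1\mathbf 1^{\mathsf T}$. Then $W\circ C=\lambda I-C$ for every correlation matrix $C$. By Lemma 1, the optimal value is $\lambda$, and $u$ is optimal exactly when $W\circ C_u$ is singular.

*Sufficiency.* If $|\mathcal R|\ge2$, exactly one $W\circ C_n$ is singular, and its nonzero null vectors are nowhere zero. By Lemma 1, every optimizer is pure. If $|\mathcal R|=1$, every CCV is pure.

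*Necessity.* Listing the SCVs by nonincreasing $\lambda_n^{[1]}$ gives an output. Consider its stage for $s_n$, and let $s_m$ be a later SCV.

Suppose that $\lambda_n^{[1]}=\lambda_m^{[1]}$, with eigenvectors $\theta$ and $\theta'$. Set $z_k=(\theta_k^2+\theta_k'^2)^{1/2}$. Take $(v_n^{[k]},v_m^{[k]})=(\theta_k,\theta'_k)/z_k$, or $(1,0)$ if $z_k=0$. Then $D_nz=\theta$ and $D_mz=\theta'$, so $z^{\mathsf T}C_uz=\lambda\|z\|^2$.

Suppose instead that a principal eigenvector $\theta$ of $C_n$ has $\theta_k=0$. Replace the $k$th entry of $s_n$ by $s_m^{[k]}$. Then $\theta^{\mathsf T}C_u\theta=\lambda\|\theta\|^2$.

In both cases, we have an optimizer that is not pure.

For `minvar`, apply the same argument to the matrices $2I-C_n$. They have unit diagonal and satisfy $2I-C_u=\sum_nD_n(2I-C_n)D_n$, and the argument did not use $C_n\succeq0$. ∎

### E. Proof of Theorem 4

Necessity follows from Lemma 3. The proof of sufficiency has three steps.

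1. Express both objective functions as determinants of a complex Hermitian matrix.
2. Apply Lemma 1 to an optimizer.
3. Show that two active SCVs violate the conditions.

*1)* Let $C$ be a correlation matrix with entries $a,b,c$ in positions $(1,2),(1,3),(2,3)$. The method `ssqcor` maximizes $h(C)=a^2+b^2+c^2$, and `genvar` maximizes

$$h(C)=1-\det C=a^2+b^2+c^2-2abc.$$

In both cases, $h(C_n)$ exceeds the square of each off-diagonal entry of $C_n$. By symmetry, it suffices to check this for $a$. We have $(b,c)\ne(0,0)$ by (A4), which settles `ssqcor`. For `genvar`, also $|a|<1$, so $b^2+c^2-2abc>0$.

Fix $\mathcal R$, and define $\tau>0$ by $\tau^2=\max_{n\in\mathcal R}h(C_n)$. For `ssqcor`, let $\omega=\mathrm i$. For `genvar`, we have $\tau<1$ and let $\omega=\tau+\mathrm i\sqrt{1-\tau^2}$. In both cases, $|\omega|=1$ and $\omega$ is not real. With

$$W=\begin{bmatrix}\tau&1&1\\1&\tau&\omega\\1&\bar\omega&\tau\end{bmatrix},$$

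we obtain

$$\det(W\circ C)=\tau^3-\tau(a^2+b^2+c^2)+2abc\operatorname{Re}\omega=\tau\big(\tau^2-h(C)\big).\tag{3}$$

*2)* For $n\in\mathcal R$, all $2\times2$ principal submatrices of $W\circ C_n$ are positive definite by step 1. Its determinant is nonnegative by (3). Hence $W\circ C_n\succeq0$, and its nonzero null vectors are nowhere zero.

Lemma 1 and (3) give $h(C_u)\le\tau^2$, and a pure CCV attains this value. At any optimizer, $W\circ C_u$ therefore has a null vector $z\ne0$. By Lemma 1, $z$ is nowhere zero. Moreover, every active SCV has invertible $D_n$ and satisfies $h(C_n)=\tau^2$ and $(W\circ C_n)D_nz=0$.

*3)* Put $\beta_{kl}=\bar z_kW_{kl}z_l$, so that $\beta_{lk}=\bar\beta_{kl}$ and $\beta_{kk}>0$. For each active SCV, the real symmetric matrix $M=D_nC_nD_n$ solves

$$\sum_l\beta_{kl}M_{kl}=0,\qquad k=1,2,3.\tag{4}$$

The imaginary parts of (4) give

$$M_{12}\operatorname{Im}\beta_{12}=M_{23}\operatorname{Im}\beta_{23}=M_{31}\operatorname{Im}\beta_{31}.\tag{5}$$

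Suppose that $s_n$ and $s_m$ are both active.

If all three imaginary parts in (5) are nonzero, then (5) fixes the off-diagonal entries of $M$ up to one common factor, and (4) fixes the diagonal entries. So $D_nC_nD_n=\eta D_mC_mD_m$ for a scalar $\eta$. Comparing diagonals gives $D_n^2=\eta D_m^2$, and hence $D_n=\sqrt\eta\,\Sigma D_m$. Then $C_m=\Sigma C_n\Sigma$, contrary to (D).

Otherwise, the common value in (5) is zero. The product $\beta_{12}\beta_{23}\beta_{31}=|z_1z_2z_3|^2\omega$ is not real, so $\operatorname{Im}\beta_{kl}\ne0$ for some $k\neq l$. Then $c_n^{[k,l]}=c_m^{[k,l]}=0$, and by (A4) the two matrices are stars with the same center. For stars, $abc=0$, so $h(C_n)=h(C_m)$ gives equal Frobenius norms. This is also excluded.

Thus every optimizer is pure. ∎

### F. Proof of Theorem 5

The proof has two steps.

1. Find a limiting model in which one mixed CCV beats all unmixed CCVs.
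2. Perturb this model so that Theorems 1 and 3 apply.

*1)* Consider the one-factor model with loadings

$$b_1=\tfrac1{10}[2,2,1,1,0,\dots,0]^{\mathsf T},\qquad b_2=\tfrac1{10}[1,1,2,2,0,\dots,0]^{\mathsf T},$$

and $b_n=0$ for $n\ge3$. We only evaluate (1) for this model, so (A4) is not needed yet.

Write $\nu(C)=\sum_{k<l}(c^{[k,l]})^2$. Suppose that $C$ has correlation $a$ on $\{1,2\}$, correlation $a'$ on $\{3,4\}$, correlation $c$ on the four pairs between these sets, and no other correlations. Then

$$\nu(C)=a^2+a'^2+4c^2,\qquad\det C=(1-a)(1-a')\big((1+a)(1+a')-4c^2\big).$$

For $C_1$ and $C_2$, this gives $\nu=0.0033$ and determinant $0.99677952$.

Call a CCV *unmixed* if each entry is a single source up to sign, possibly from different SCVs. There are finitely many such CCVs. Among datasets $1,\dots,4$, consider the group that uses $s_1$ and the group that uses $s_2$. Correlations occur only within these groups.

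- If one group has at most one member, then $C_u$ is, up to signs and ordering, the direct sum of an identity matrix and a principal submatrix of $C_1$ or $C_2$. Deleting a variable from a correlation matrix cannot decrease its determinant. So $\nu\le0.0033$ and $\det C_u\ge0.99677952$.
- Otherwise, there are two correlations of magnitude at most $0.04$ on disjoint pairs. So $\nu\le0.0032$ and $\det C_u\ge(1-0.04^2)^2>0.9968$.

Now take $(v_1^{[k]},v_2^{[k]})=(2,1)/\sqrt5$ for $k=1,2$, and $(1,2)/\sqrt5$ for $k\ge3$. This CCV has $a=a'=0.034$ and $c=0.016$. Hence $\nu=0.003336$ and $\det C_u<0.99674$, so it is strictly better than every unmixed CCV for both methods.

*2)* These finitely many strict inequalities persist in a neighborhood of the model, which gives statement 2 there. Within the neighborhood, choose all loadings in $(0,1)$. Then $C_n$ is the sum of $b_nb_n^{\mathsf T}$ and a diagonal matrix with entries in $(0,1)$. By interlacing and $\operatorname{tr}C_n=K$, we have $\lambda_n^{[2]}<1<\lambda_n^{[1]}$. The principal eigenvector is positive by Perron–Frobenius.

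Scaling $b_n$ by a factor $\eta$ scales $\lambda_n^{[1]}-1$ by $\eta^2$, so small rescalings make the $\lambda_n^{[1]}$ distinct. The conditions of Theorem 1 now hold. They are open, and they imply the `maxvar` conditions of Theorem 3. ∎

Failure is not limited to weak correlations. For $K=4$, $N=2$, and loadings $[2,2,1,1]^{\mathsf T}/\sqrt5$ and $[1,1,2,2]^{\mathsf T}/\sqrt5$, all values of $\nu$ are multiplied by $400$, so `ssqcor` still mixes the sources. The true SCVs have determinant $0.2432$, while the misaligned CCV $[s_1^{[1]},s_1^{[2]},s_2^{[3]},s_2^{[4]}]^{\mathsf T}$ has determinant $0.1296$. So `genvar` fails as well.

### G. Proof of Theorem 6

Part 1 is Lemma 2 with $G=-C_n^{-1}$ or $G=2C_n$, since both objective functions are sign-invariant. The remaining proof has three steps.

1. Bound $\operatorname{tr}f(C_u)$ with an explicit remainder $\Delta$.
2. Analyze $\Delta=0$, which proves part 2.
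3. Bound $\Delta$ from below, which proves part 3.

Throughout, sums over SCVs run over $\mathcal R$. We write $p_n=v_n\circ v_n$, so that $\sum_np_n=\mathbf 1$.

*1)* We use the standard argument behind Peierls' inequality [17]. Let $w$ be a unit eigenvector of $C_u$ with eigenvalue $\ell$. Let $\theta_n^{[i]}$ be orthonormal eigenvectors of $C_n$. By (1),

$$\ell=\sum_{n,i}\lambda_n^{[i]}\big(w^{\mathsf T}D_n\theta_n^{[i]}\big)^2,$$

and the squared terms sum to one. Apply Jensen's inequality and sum over an orthonormal eigenbasis of $C_u$. For convex $\varphi$, this gives $\operatorname{tr}\varphi(C_u)\le\sum_n\operatorname{tr}\big(D_n^2\varphi(C_n)\big)$.

The function $\varphi(x)=f(x)-\kappa x^2$ is convex on the smallest interval containing all $\lambda_n^{[i]}$. Therefore,

$$\operatorname{tr}f(C_u)\le\sum_np_n^{\mathsf T}g_n-\kappa\Delta,\tag{6}$$

where

$$\Delta=\sum_n\operatorname{tr}(D_n^2C_n^2)-\operatorname{tr}C_u^2=\sum_n\|C_nD_n-D_nC_u\|_F^2.$$

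The last equality follows by expanding the squares and using (1).

*2)* Let $j=\min\mathcal R$. The ordering gives $\sum_np_n^{\mathsf T}g_n\le\mathbf 1^{\mathsf T}g_j=\operatorname{tr}f(C_j)$. By (6), every maximizer has $\Delta=0$, i.e., $C_nD_n=D_nC_u$ for all $n$.

Then $C_nD_n^2=D_nC_uD_n$ is symmetric, so $D_n^2$ commutes with $C_n$. By (A4), $D_n^2$ is a multiple of $I$. Hence every active $C_n$ is sign-equivalent to $C_u$, and under (D) only one SCV is active. Lemma 3 gives the converse.

*3)* Expanding $\operatorname{tr}C_u^2$ entrywise gives

$$\Delta=\sum_n\big(r_n^{\mathsf T}p_n-p_n^{\mathsf T}Q_np_n\big)-\sum_n\sum_{m\ne n}(v_n\circ v_m)^{\mathsf T}(E_n\circ E_m)(v_n\circ v_m).$$

Put $\bar p_n=\mathbf 1^{\mathsf T}p_n/K$ and $d_n=\sum_kp_n^{[k]}(1-p_n^{[k]})$. Since $\sum_{m\ne n}\|v_n\circ v_m\|^2=d_n$, the double sum is at most $\sum_n\mu_nd_n$. Moreover,

$$r_n^{\mathsf T}p_n-p_n^{\mathsf T}Q_np_n=\sum_kr_n^{[k]}p_n^{[k]}(1-p_n^{[k]})+p_n^{\mathsf T}L_np_n\ge d_n\min_kr_n^{[k]}+\alpha_n\|p_n-\bar p_n\mathbf 1\|^2.$$

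Because $d_n+\|p_n-\bar p_n\mathbf 1\|^2=K\bar p_n(1-\bar p_n)$, it follows that

$$\Delta\ge K\sum_n\gamma_n\bar p_n(1-\bar p_n).$$

For the linear term in (6), we have

$$p_n^{\mathsf T}g_n-\bar p_n\mathbf 1^{\mathsf T}g_n=\frac1K\sum_{k,l}p_n^{[k]}(1-p_n^{[l]})(g_n^{[k]}-g_n^{[l]})\le K\delta_n\bar p_n(1-\bar p_n).$$

Inserting both bounds into (6) yields

$$\operatorname{tr}f(C_u)\le\sum_n\bar p_n\operatorname{tr}f(C_n)-K\sum_n(\kappa\gamma_n-\delta_n)\bar p_n(1-\bar p_n).$$

The first sum is a convex combination of values attained by pure CCVs. Every maximizer therefore has $\bar p_n\in\{0,1\}$ for all $n$ and is pure. ∎

### H. Proof of Proposition 1

Let all $C_n$ be stars with center $1$. Choose their edge weights as distinct positive vectors in $\mathbb R^{K-1}$ of norm $1/2$, with the second vector a permutation of the first. This is possible because $K\ge3$. The $C_n$ are positive definite and satisfy (A4) and (D).

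Lemma 3 excludes all continuous functions of the eigenvalues. Since $\lambda_1^{[1]}=\lambda_2^{[1]}$ and $\sigma_1=\sigma_2$, Theorems 1 and 2 exclude both versions of `sumcor`. ∎

### I. Proof of Theorem 7

Necessity of (D) follows from Lemma 3. For the other claims, it suffices to show that under (D) every local maximizer is pure, for every $\mathcal R$ with $|\mathcal R|\ge2$. The proof has three steps.

1. Show that a local maximizer yields an eigenvector of a block-diagonal matrix.
2. Rescale the blocks of this eigenvector to determine the CCV on one connected component of its graph.
3. Show that this component contains all datasets.

*1)* Let $u$ be a local maximizer. Let $E=C_u-I$ have entries $e_{kl}$, and put $\rho=\lambda_{\max}(E\circ E)$. The objective value is $1+\rho$.

Choose a connected component $\mathcal I$ of the graph of $E$ on which the principal submatrix $B$ of $E\circ E$ has largest eigenvalue $\rho$. This eigenvalue of $B$ is simple and has a positive unit eigenvector $z$. This also holds if $|\mathcal I|=1$.

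For $y=(y_n^{[k]})_{n\in\mathcal R,\,k\in\mathcal I}$, define the quadratic form

$$q(y)=\sum_{n\in\mathcal R}\sum_{k,l\in\mathcal I}e_{kl}\,c_n^{[k,l]}\,y_n^{[k]}y_n^{[l]}.$$

Its symmetric matrix is block-diagonal, with one block for each $n$.

Let $\|y\|=1$, and suppose that $z'_k=\|y^{[k]}\|>0$ for all $k\in\mathcal I$. Define a feasible CCV by $v'^{[k]}=y^{[k]}/z'_k$ for $k\in\mathcal I$, and $v'^{[k]}=v^{[k]}$ otherwise. We mark its quantities with a prime, taking $B'$ on the same index set $\mathcal I$. Then $q(y)=\sum_{k,l\in\mathcal I}z'_kz'_le_{kl}e'_{kl}$, and hence

$$2q(y)=z'^{\mathsf T}Bz'+z'^{\mathsf T}B'z'-\sum_{k,l\in\mathcal I}z'_kz'_l(e_{kl}-e'_{kl})^2.\tag{7}$$

Since $\|z'\|=1$, the first two terms on the right are at most $\rho$ and $\rho'$, respectively.

The unit vector $\hat y$ with $\hat y^{[k]}=z_kv^{[k]}$ reproduces $u$ and has $q(\hat y)=\rho$. For unit vectors $y$ near $\hat y$, local maximality gives $\rho'\le\rho$. By (7), $q(y)\le\rho$ for these $y$, and equality forces

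$$z'=z,\qquad e'_{kl}=e_{kl}\quad\text{for all }k,l\in\mathcal I.\tag{8}$$

In particular, $\hat y$ is a local maximizer of $q$ on the unit sphere. It is therefore an eigenvector of the matrix of $q$, with eigenvalue $\rho$.

*2)* Let $\pi_n=\|\hat y_n\|^2$, so that $\sum_n\pi_n=1$. For numbers $a_n$ near one, set

$$y_n=\Big(\frac{a_n}{\sum_ma_m\pi_m}\Big)^{1/2}\hat y_n.$$

By the block structure, $y$ is again a unit eigenvector with eigenvalue $\rho$. It is near $\hat y$, so (8) holds. Written out for $k,l\in\mathcal I$ with $k\ne l$, (8) says

$$\sum_na_n\big(v_n^{[k]}\big)^2=\sum_na_n\pi_n,\qquad\sum_na_nv_n^{[k]}v_n^{[l]}c_n^{[k,l]}=e_{kl}\sum_na_n\pi_n.$$

These identities are linear in $(a_n)$ and hold on an open set. Comparing coefficients gives, for all $n\in\mathcal R$,

$$\big(v_n^{[k]}\big)^2=\pi_n\quad(k\in\mathcal I),\qquad v_n^{[k]}v_n^{[l]}c_n^{[k,l]}=\pi_ne_{kl}\quad(k,l\in\mathcal I,\ k\ne l).\tag{9}$$

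*3)* Suppose that $\mathcal I\ne\{1,\dots,K\}$, and choose $n$ with $\pi_n>0$. By (A4), there are $k\in\mathcal I$ and $l\notin\mathcal I$ with $c_n^{[k,l]}\ne0$. The vector $b=(v_m^{[k]}c_m^{[k,l]})_{m\in\mathcal R}$ is nonzero by (9). Since $k$ and $l$ lie in different components, $b^{\mathsf T}v^{[l]}=e_{kl}=0$.

Replace $v^{[l]}$ by the normalization of $v^{[l]}+\epsilon b$. For every $\epsilon>0$, this leaves $B$ unchanged and makes $e_{kl}$ nonzero. The new submatrix of $E\circ E$ on $\mathcal I\cup\{l\}$ has a connected graph, so its largest eigenvalue exceeds $\rho$ by Perron–Frobenius. This contradicts local maximality.

Hence $\mathcal I$ contains all datasets. By (9), every active SCV has $D_n=\sqrt{\pi_n}\,\Sigma_n$ for a sign matrix $\Sigma_n$, and $\Sigma_nC_n\Sigma_n=C_u$. Under (D), only one SCV is active. ∎

Finally, we justify the ascent step of Section V. Identity (7) holds for any CCV if $\mathcal I$ is replaced by all datasets, with $v'^{[k]}=v^{[k]}$ wherever $y^{[k]}=0$. Let $z$ be a nonnegative principal unit eigenvector of $E\circ E$, so that again $q(\hat y)=\rho$. The matrix in Section V represents $q$ in whitened coordinates. Its principal unit eigenvector $y$ satisfies $q(y)\ge\rho$, and (7) gives $\rho'\ge2q(y)-\rho\ge\rho$.

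## References

[1] I. Lehmann, B. Gabrielson, T. Hasija, and T. Adali, "A comprehensive guide to multiset canonical correlation analysis and its application to joint blind source separation," *IEEE Trans. Signal Process.*, 2025, doi:10.1109/TSP.2025.3623874.

[2] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, no. 3, pp. 433–451, 1971.

[3] A. A. Nielsen, "Multiset canonical correlations analysis and multispectral, truly multitemporal remote sensing data," *IEEE Trans. Image Process.*, vol. 11, no. 3, pp. 293–305, 2002.

[4] Y.-O. Li et al., "Joint blind source separation by multiset canonical correlation analysis," *IEEE Trans. Signal Process.*, vol. 57, no. 10, pp. 3918–3929, 2009.

[5] H. Richard et al., "Shared independent component analysis for multi-subject neuroimaging," in *Proc. NeurIPS*, 2021, arXiv:2110.13502.

[6] T. Hasija et al., "Determining the dimension and structure of the subspace correlated across multiple data sets," *Signal Process.*, vol. 176, 107613, 2020.

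[7] M. Sørensen et al., "Generalized canonical correlation analysis: A subspace intersection approach," *IEEE Trans. Signal Process.*, vol. 69, pp. 2452–2467, 2021.

[8] Z. Han, S. Matthes, and H. Shen, "Provable subspace identification of nonlinear multi-view CCA," arXiv:2602.23785, 2026.

[9] J. Vía et al., "Joint blind source separation from second-order statistics: Necessary and sufficient identifiability conditions," in *Proc. ICASSP*, 2011, pp. 2520–2523.

[10] M. Anderson et al., "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 4, pp. 1672–1683, 2012.

[11] M. Anderson et al., "Independent vector analysis: Identification conditions and performance bounds," *IEEE Trans. Signal Process.*, vol. 62, no. 17, pp. 4399–4410, 2014.

[12] B. Gabrielson et al., "An efficient analytic solution for joint blind source separation," *IEEE Trans. Signal Process.*, vol. 72, pp. 2436–2449, 2024.

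[13] X.-F. Gong et al., "Double coupled canonical polyadic decomposition for joint blind source separation," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[14] C. Lavit et al., "The ACT (STATIS method)," *Comput. Statist. Data Anal.*, vol. 18, pp. 97–119, 1994.

[15] P. Mair and J. de Leeuw, "A general framework for multivariate analysis with optimal scaling: The R package aspect," *J. Stat. Softw.*, vol. 32, no. 9, 2010.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[17] E. A. Carlen, "Trace inequalities and quantum entropy: An introductory course," *Contemp. Math.*, vol. 529, pp. 73–140, 2010.
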